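\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\MC}{\textsc{Multicolored Clique}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\W}{\mathsf{W[1]}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\collapse}{\mathsf{coNP}\subseteq\mathsf{NP/poly}}

\title{Score Gaps and Concavity Matter for\\ Shift Bribery with Few Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\SB{} asks whether a preferred candidate can be made a winner by paying voters to move it forward in their rankings. Parameterized by the total number $t$ of unit shifts, it is known to be fixed-parameter tractable for Borda and Maximin and $\W$-hard for Copeland. For prices encoded in unary, we locate the border of tractability in two infinite classes of rules.

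The first class consists of the scoring rules of polynomial precision, which include all rules with polynomially bounded integer scores. Here the border is given by matching numbers defined on the gaps between consecutive scores. If these are subpolynomial in the number of candidates, then the problem is solvable in time $f(t)\cdot\mathrm{poly}$. If one of them grows polynomially, then the problem is $\W$-hard for arbitrary price functions. If it does so only infinitely often, then the reduction works for infinitely many input sizes.

The second class consists of the rules that add up a nondecreasing, polynomial-time computable function $\varphi$ of the head-to-head vote shares. Here the problem is fixed-parameter tractable if $\varphi$ is concave on $(0,1)$, and $\W$-hard otherwise, even for unit prices.

We also answer an open question by showing that Borda and Maximin have no polynomial partial kernels for $t$, unless $\collapse$.
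\end{abstract}

\section{Introduction}

A candidate who narrowly loses an election, or an athlete who narrowly misses a title, will want to know the cheapest improvement that would have changed the result. The answer depends on how the rankings are aggregated, and many methods are in use. Borda's rule awards points that fall linearly with the position. The Dowdall rule of Nauru awards $1,\frac12,\frac13,\dots$ points. Sports federations write their own point tables, and other methods compare the candidates in pairs.

Elkind et al.~\cite{EFS} formalized the question as \SB. For close contests, the relevant version is the following (details are in Section~\ref{sec:sb}).

\begin{center}
\begin{minipage}{0.9\linewidth}
\SB\\
\textbf{Input:} An election, a candidate $p$, each voter's prices for moving $p$ forward, a budget, and a number $t$.\\
\textbf{Question:} Can $p$ become a winner within the budget by advancing at most $t$ positions in total?
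\end{minipage}
\end{center}

With $n$ voters, exhaustive search takes about $n^t$ steps. Bredereck et al.~\cite{BCFNN} showed that $t$ can be removed from the exponent for Borda and Maximin, but not for Copeland (unless $\FPT=\W$). They set out to understand how the complexity depends on the rule and on the prices, and they suggested studying further rules. We ask which \emph{property} of a rule makes close contests easy.

\paragraph{Related Work.}
\SB{} is polynomial-time solvable for $k$-Approval and NP-hard for Borda, Maximin, and Copeland~\cite{EFS}. The three results of~\cite{BCFNN} for the parameter $t$ hold for each of five families of price functions. That paper also shrinks Borda and Maximin instances to $2^{O(t)}$ voters and candidates, and it asks whether polynomially many suffice.

Faliszewski et al.~\cite{FMS} improved the dependence on $t$ for Borda to $2^{O(t)}$ and gave an approximation scheme for all scoring rules. Knop et al.~\cite{KKM} proved fixed-parameter tractability in the number of candidates for many rules. Committee~\cite{BFNT}, destructive~\cite{KF}, and counting~\cite{BBFN} variants have been studied as well.

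Classifications of whole classes of scoring rules are known for weighted manipulation~\cite{HH}, possible winners~\cite{BD,BR}, and bribery and control~\cite{HS}. These separate polynomial-time solvability from NP-hardness. We know of no earlier classification of this kind for the parameterized complexity of \SB.

\paragraph{Our Contributions.}
Table~\ref{tab} summarizes the results on tractability. Our algorithms assume prices in unary, and our reductions produce such prices. There are three main contributions.

\begin{enumerate}
\item \emph{Scoring rules.} Let $\delta_j$ be the gap between the $j$th and the $(j+1)$st score for $m$ candidates. Let $\nu_w(m)$ be the matching number of the bipartite graph with edges $(\delta_j,\delta_{j+w})$. We call the rule \emph{thin} if $\nu_w(m)\le m^{o(1)}$ for each $w$, and \emph{thick} if $\nu_w(m)\ge m^{\Omega(1)}$ for some $w$.

Thin rules are tractable (Theorem~\ref{thm:thin}). Thick rules of polynomial precision are $\W$-hard for sortable and for arbitrary prices. For all remaining rules of polynomial precision, the same reduction works for infinitely many input sizes (Theorem~\ref{thm:thick}).

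For convex or concave scoring vectors we settle all five price families (Theorem~\ref{thm:mono}). In particular, Dowdall is tractable with unit prices, but $\W$-hard if each voter has an own price per position. None of the three rules in~\cite{BCFNN} shows such an effect of the prices for the parameter $t$.

\item \emph{Pairwise rules.} Suppose that a candidate earns $\varphi(x)$ points from a head-to-head contest in which it has vote share $x$. Then the problem is tractable if $\varphi$ is concave on $(0,1)$, and $\W$-hard for all five price families otherwise (Theorems~\ref{thm:concave} and~\ref{thm:nonconcave}). The contrast between Borda (linear $\varphi$) and Copeland (a step function) is one instance of this dichotomy.

\item \emph{Kernels.} Scoring rules with boundedly many different scores have polynomial compressions. Unless $\collapse$, there is none if the number of different scores tends to infinity, and none for Maximin. In these cases even the number of voters alone cannot be made polynomial in $t$ (Theorem~\ref{thm:kernel}). This answers the kernel question of~\cite{BCFNN} in the negative.
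\end{enumerate}

The main difficulty lies in Theorem~\ref{thm:thick}. A numerical reduction usually chooses its own numbers, for example a Sidon set. Here the rule dictates the numbers, and we know almost nothing about them. Lemma~\ref{lem:rigid} shows that \emph{every} polynomially dense set of numbers contains an additive encoding of every graph up to a certain polynomial size.

\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
rules & unit & convex & all-or-nothing & sortable & arbitrary\\
\midrule
scoring, thin & $\FPT$ & $\FPT$ & $\FPT$ & $\FPT$ & $\FPT$\\
scoring, thick & & & & hard & hard\\
\quad with monotone gaps & $\FPT$ & hard & hard & hard & hard\\
\midrule
pairwise, concave & $\FPT$ & $\FPT$ & $\FPT$ & $\FPT$ & $\FPT$\\
pairwise, not concave & hard & hard & hard & hard & hard\\
\bottomrule
\end{tabular}
\caption{\SB{} parameterized by $t$, with prices in unary. ``Hard'' means $\W$-hard. Hardness for scoring rules assumes polynomial precision. We do not classify the empty cells.}
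\label{tab}
\end{table}

\paragraph{Article Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:sb} contain definitions and basic tools. Section~\ref{sec:scoring} treats scoring rules, Section~\ref{sec:pairwise} pairwise rules, and Section~\ref{sec:kernel} kernels. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elections and Voting Rules}

An election has $m$ candidates and $n$ voters, each of whom ranks the candidates from position $1$ (best) to position $m$. We write $N_E(c,d)$ for the number of voters who rank $c$ ahead of $d$ in election $E$. Our rules assign a score to each candidate, and all candidates with the highest score win.

A \emph{scoring rule} specifies rationals $\alpha_1\ge\dots\ge\alpha_m$ for each $m$, computable in time polynomial in $m$. A candidate earns $\alpha_j$ points from each voter who ranks it in position $j$. The \emph{gaps} are the numbers $\delta_j=\alpha_j-\alpha_{j+1}$.

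The rule has \emph{polynomial precision} if, for some constant $c$, any two different numbers in $\{0,\delta_1,\dots,\delta_{m-1}\}$ differ by at least $(\alpha_1-\alpha_m)/m^c$. This holds for all polynomially bounded integer scores, and for Dowdall ($\alpha_j=1/j$).

\begin{definition}
For $w\ge1$, the \emph{$w$-th gap graph} has one copy of the set of gap values on each side and the edges $(\delta_j,\delta_{j+w})$ for $1\le j<m-w$. Let $\nu_w(m)$ be the size of a maximum matching in it. The rule is \emph{thin} if, for all $w$ and $\varepsilon>0$, we have $\nu_w(m)<m^\varepsilon$ for all large $m$. It is \emph{thick} if, for some $w$ and $\varepsilon>0$, we have $\nu_w(m)\ge m^\varepsilon$ for all large $m$.
\end{definition}

Every rule with $m^{o(1)}$ different gaps is thin, for example Borda and its truncated versions. Dowdall and the rule $\alpha_j=(m-j)^2$ are thick. Merely counting different gaps would give the wrong border. The rule with $\delta_j=j$ for squares $j$ and $\delta_j=1$ otherwise has about $\sqrt m$ different gaps, but it is thin.

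A \emph{pairwise rule} is given by a nondecreasing, polynomial-time computable function $\varphi\colon[0,1]\cap\mathbb Q\to\mathbb Q$. The score of $c$ is
\[
\sum_{d\ne c}\varphi\bigl(N_E(c,d)/n\bigr).
\]
Borda corresponds to $\varphi(x)=x$, and Copeland to a step at $\frac12$. Tideman's rule, which adds up the margins of defeat~\cite{MPS}, corresponds to $\varphi(x)=\min\{x,\frac12\}$. Finally, the \emph{Maximin} score of $c$ is $\min_{d\ne c}N_E(c,d)$.

\subsection{Parameterized Complexity}

See~\cite{Cygan} for background. We say that a problem is in $\FPT$ if a single algorithm solves it in time $f(t)\cdot|I|^{O(1)}$, where $|I|$ is the input size. In Theorem~\ref{thm:thin}, the function $f$ is computable provided that the thresholds for ``large $m$'' in the definition of thinness are. In our other algorithms it is $t^{O(t)}$.

Our $\W$-hardness proofs start from \MC. Its input is a graph $H$ that is properly colored with $k$ colors, and it asks for a clique with one vertex of each color. We assume that $k\ge4$ and that every two colors are joined by an edge.

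We use color-coding~\cite{AYZ}. In time $2^{O(t)}r^{O(1)}$ one can list colorings of an $r$-element set with $t$ colors such that each subset of size at most $t$ is colored injectively by one of them.

A \emph{polynomial compression} maps each instance, in polynomial time, to an equivalent instance of some fixed problem with $t^{O(1)}$ bits.

\section{Shift Bribery}\label{sec:sb}

\subsection{The Problem}

Each voter $v$ has a nondecreasing integer \emph{price function} $\pi_v$ with $\pi_v(0)=0$. A \emph{shift action} moves $p$ forward by some number $s_v$ of positions in each vote $v$. It uses $\sum_v s_v$ \emph{unit shifts} and has price $\sum_v\pi_v(s_v)$. It is \emph{successful} if $p$ is a winner afterwards. Given a budget $B$ and the parameter $t$, $\R$~\SB{} asks for a shift action that is successful under rule $\R$, has price at most $B$, and uses at most $t$ unit shifts.

\subsection{Price Functions}

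We use the families of~\cite{BCFNN}. \emph{Unit} prices are given by $\pi_v(\ell)=\ell$. \emph{Convex} prices have nondecreasing increments. \emph{All-or-nothing} prices are constant for $\ell\ge1$. Prices are \emph{sortable} if, for any two voters $u,v$ with the same ranking, $\pi_u(\ell)>\pi_v(\ell)$ implies $\pi_u(\ell+1)>\pi_v(\ell+1)$. Unit prices are both convex and sortable. To \emph{freeze} a voter means to price every nonzero shift above the budget.

\subsection{Basic Tools}

For an opponent $c\ne p$, let $\lead(c)$ be its score minus that of $p$ before the bribery. For a shift action, let $\gain$ be the increase of $p$'s score and $\loss(c)$ the decrease of $c$'s score. Call the $t$ highest-scoring opponents \emph{leaders} (all opponents, if there are fewer than $t$). Let $\lead_*$ be the largest lead of any other opponent, or $0$ if there is none.

\begin{lemma}\label{lem:leaders}
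A shift action with at most $t$ unit shifts is successful if and only if $\gain\ge\lead_*$ and $\gain+\loss(c)\ge\lead(c)$ for each leader $c$.
\end{lemma}

\begin{proof}
The gain and all losses are nonnegative, so the conditions are sufficient. They are necessary because, among any $t+1$ opponents, one is never passed by $p$ and keeps its score.
\end{proof}

The next lemma is a standard way of setting scores.

\begin{lemma}\label{lem:scores}
Fix a scoring rule, some votes, an opponent $z$, and a list of gaps for each opponent $c\ne z$. In polynomial time one can add votes so that $\lead(z)\le0$ and each other $\lead(c)$ is the sum of the list of $c$.
\end{lemma}

\begin{proof}
The $m$ cyclic rotations of a vote give all candidates the same score. Add the missing rotations of every given vote. Then, for each entry $\delta_j$ in the list of $c$, take a vote with $z$ in position $j$ and $c$ in position $j+1$. Add its $m$ rotations, but swap $c$ and $z$ in the unrotated copy. This transfers $\delta_j$ points from $z$ to $c$.
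\end{proof}

Finally, suppose that one pair (price, value) has to be chosen from each of several lists. The \emph{Pareto set} consists of the attainable sums that are not dominated by another sum with no higher price and no lower value. It has polynomial size if the prices are given in unary or the values are polynomially bounded integers. It can then be computed in polynomial time by adding one list at a time.

\section{Scoring Rules}\label{sec:scoring}

When $p$ passes the candidate in position $j$, that candidate loses $\delta_j$ points and $p$ gains them. So a shift in one vote uses a run of consecutive gaps. Under a thin rule, all but one gap of each run can be guessed. Under a thick rule, a run can carry information from one opponent to another.

\subsection{Thin Rules}

\begin{theorem}\label{thm:thin}
Let $\R$ be a scoring rule. Assume that the prices are given in unary or that the scores are polynomially bounded integers. Then $\R$ \SB{} is solvable in time $(2t\nu)^{O(t)}|I|^{O(1)}$, where $\nu=1+\max_{w\le t}\nu_w(m)$. In particular, it is in $\FPT$ if $\R$ is thin.
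\end{theorem}

\begin{proof}
Compute a maximum matching in the $w$-th gap graph for each $w\le t$. Let $Z$ be the set of all values that are endpoints of these matchings, so $|Z|\le2t\nu$. Every edge of these graphs has an endpoint in $Z$. Hence every run of at most $t$ consecutive gaps has at most one entry outside $Z$.

Consider shifting $p$ by $\ell\le t$ positions in one vote. The \emph{pattern} of this shift records two things for each of its $\ell$ steps. The first is a \emph{label}, which is the passed candidate if it is a leader and $*$ otherwise. The second is the gap if it lies in $Z$, and a question mark otherwise. A pattern has at most one question mark. We call the gap it hides the \emph{free value}, and we call the label of that step the \emph{owner}. If there is no question mark, then the free value is $0$ and the owner is $*$.

We guess a coloring of the voters that is injective on the bribed voters, and a pattern for each color used. The patterns have total length at most $t$, so there are $(2t\nu)^{O(t)}n^{O(1)}$ guesses. It remains to choose, for each color used, a voter of that color who realizes its pattern.

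Group the colors by the owners of their patterns. For a leader $c$, $\loss(c)$ is a known constant plus the total free value in the group of $c$. Likewise, $\gain$ is a known constant plus the total free value in all groups. By Lemma~\ref{lem:leaders}, we may thus restrict each group to its Pareto set of pairs (price, total free value).

Next we guess
\[
\theta=\max\Bigl\{\lead_*,\ \max_{c\text{ leader}}\bigl(\lead(c)-\loss(c)\bigr)\Bigr\}.
\]
There are polynomially many possibilities, since $\theta$ equals $\lead_*$ or is determined by one pair in one Pareto set. For each leader $c$, delete the pairs with $\lead(c)-\loss(c)>\theta$. A final Pareto computation over the groups decides whether $\gain\ge\theta$ is attainable within the budget. By Lemma~\ref{lem:leaders}, this is so for some guess exactly if the instance has a solution.

If $\R$ is thin, then $\nu\le m^{1/t}$ once $m$ exceeds a bound that depends only on $t$. Thus $\nu^t\le f(t)\cdot m$ for all $m$.
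\end{proof}

\subsection{Encoding a Graph in Given Numbers}

For $x\in\mathbb Z^3$ we write $x=(a(x),b(x),g(x))$. An \emph{incidence} of a graph is a pair $(u,e)$ of a vertex $u$ and an edge $e$ that contains it.

\begin{lemma}\label{lem:rigid}
For every $c_0$ there are $s_0$ and $\gamma\in(0,1)$ such that the following holds for all large $N$. Let $P$ be a set of $N$ integer vectors in $[0,N^{c_0}]^3$ on which both $a$ and $b$ are injective. Let $H$ be a graph with $h\le N^\gamma$ vertices, and let $1\le R\le N^\gamma$. Then one can compute, in time polynomial in $N$, a number $s$ with $8\le s\le s_0$, a vector $T$, and for each incidence $(u,e)$ a tuple
\[
\tau(u,e)=(y_u,\ z_e,\ x^{u,e}_3,\dots,x^{u,e}_s)\in P^s
\]
with the following properties.
\begin{enumerate}
\item[(i)] The entries of each tuple add up to $T$.
\item[(ii)] The vectors $y_u$, $z_e$, and $x_i^{u,e}$ are pairwise different.
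\item[(iii)] Let $S$ be the sum of a multiset of $s$ of these vectors. If $|a(S)-a(T)|\le R$ or $|b(S)-b(T)|\le R$, then the multiset consists of the entries of one tuple.
\end{enumerate}
\end{lemma}

The proof uses two known techniques. One is to choose a scale at which repeated convolution has almost stopped spreading a distribution, as is common in additive combinatorics~\cite{TV}. The other is dependent random choice, in the form used for embedding subdivided cliques~\cite{AKS,FS}.

\begin{proof}
\emph{Step 1: the length $s$ and the sum $T$.}
Let $p_j(v)$ be the probability that $j$ independent uniform elements of $P$ add up to $v$, and let $\rho_j=\max_v p_j(v)$. The sequence $\rho_j$ is nonincreasing, and $\rho_j\ge(jN^{c_0}+1)^{-3}$. Put $s_0=8^{\lceil30c_0+10\rceil}$. For large $N$, some $s\in\{8,8^2,\dots,s_0\}$ satisfies
\begin{equation}\label{eq:flat}
\rho_{s/8}\le N^{1/10}\rho_s,
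\end{equation}
because otherwise $\rho_{s_0}\le N^{-3c_0-1}$. Fix such an $s$ and a vector $T$ with $p_s(T)=\rho_s$.

\smallskip\noindent
\emph{Step 2: pairs with many completions.}
Call $y,z\in P$ \emph{neighbors} if $p_{s-2}(T-y-z)\ge\rho_s/2$. The average of $p_{s-2}(T-y-z)$ over $P^2$ is $\rho_s$, and by~\eqref{eq:flat} each term is at most $N^{1/10}\rho_s$. So at least a fraction $N^{-1/10}/2$ of all pairs are neighbors.

Let $U$ be the set of common neighbors of three independent uniform elements of $P$. By convexity, its expected size is at least $N^{7/10}/8$. Call two elements a \emph{poor pair} if they have fewer than $\sqrt N$ common neighbors. A poor pair lies in $U$ with probability at most $N^{-3/2}$, so $U$ contains at most $\sqrt N$ poor pairs in expectation. Delete one element from each of them. For some choice of the three elements, this leaves a set $U$ with $|U|\ge\sqrt N$ and without poor pairs.

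\smallskip\noindent
\emph{Step 3: the first two entries.}
One at a time, choose $y_u\in U$ for each vertex $u$. Then choose a common neighbor $z_e$ of $y_u$ and $y_v$ for each edge $e=\{u,v\}$. We maintain the following condition for both $f\in\{a,b\}$:
\begin{quote}
$(\ast)$ If $S$ is an integer combination of the chosen vectors whose coefficients satisfy $0<\sum|\lambda_i|\le s$, then $f(S)$ differs by more than $R$ from both $0$ and $f(T)$.
\end{quote}
When a new vector is chosen, $(\ast)$ forbids $(2hsR)^{O(s)}$ values of its $a$- and $b$-coordinates. By injectivity, each such value excludes at most one vector. For sufficiently small $\gamma$, fewer than $\sqrt N$ vectors are excluded, so a choice remains. Condition $(\ast)$ also makes the chosen vectors different.

\smallskip\noindent
\emph{Step 4: the remaining entries.}
We call $(x_3^{u,e},\dots,x_s^{u,e})$ the \emph{tail} of $(u,e)$, and we choose the tails one at a time. The \emph{pool} consists of all vectors chosen so far, together with the vectors $T-y_u-z_e$ for all incidences.

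For the current incidence $(u,e)$, draw $x_3,\dots,x_s$ independently and uniformly from $P$, conditioned on
\begin{equation}\label{eq:tail}
x_3+\dots+x_s=T-y_u-z_e.
\end{equation}
Since $y_u$ and $z_e$ are neighbors, \eqref{eq:tail} has probability at least $\rho_s/2$. We want to avoid the following events:
\begin{enumerate}
\item[(a)] $a(x_i)=a(x_j)$ for some $i\ne j$, or $a(x_i)=a(x)$ for some pool vector $x$;
\item[(b)] $|\sum_i\lambda_if(x_i)+f(S)-f(T)|\le R$, where $f\in\{a,b\}$, $S$ is a sum of at most $s$ pool vectors (with repetition), and the integers $\lambda_i\ge0$ are not all equal and have sum at most $s$.
\end{enumerate}
These events form a union of $(2hsR)^{O(s)}$ equations $\sum_i\lambda_if(x_i)=v$. For small $\gamma$ there are at most $\sqrt N$ of them.

In each equation the coefficients are not all equal, and some value $\lambda$ occurs at least $s/8$ times among them. In case~(a), take $\lambda=0$. In case~(b), at least $s/2-2$ coefficients are $0$ or $1$, and $s/4-1\ge s/8$.

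Apply $f$ to~\eqref{eq:tail}, multiply by $\lambda$, and subtract the result from the equation. We obtain a nontrivial equation in the $x_i$ with $\lambda_i\ne\lambda$. Before conditioning, it holds with probability at most $1/N$, since $f$ is injective. Given these $x_i$, the others satisfy~\eqref{eq:tail} with probability at most $\rho_{s/8}$. By~\eqref{eq:flat}, each equation therefore has conditional probability at most
\[
\frac{\rho_{s/8}/N}{\rho_s/2}\le2N^{-9/10}.
\]
Hence some tail avoids all of them. This gives (i) and (ii).

\smallskip\noindent
\emph{Step 5: property (iii).}
Consider a multiset that satisfies the hypothesis of (iii) for $f\in\{a,b\}$. Suppose that its multiplicities are not constant on some tail, and take the last such tail. Each later tail contributes a multiple of its sum, which is a pool vector. All other members of the multiset outside the current tail were in the pool as well. So event~(b) occurred, a contradiction.

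Thus the multiplicities are constant on every tail. As $2(s-2)>s$, the multiset contains at most one tail, and contains it at most once. By $(\ast)$, it cannot consist of vectors $y_u$ and $z_e$ alone. So it consists of the tail of some $(u,e)$ and two vectors $x,x'$ from Step~3. Then $|f(x+x'-y_u-z_e)|\le R$, and $(\ast)$ gives $\{x,x'\}=\{y_u,z_e\}$.

All choices can be found by exhaustive search in time $N^{O(s_0)}$.
\end{proof}

\subsection{Rules That Are Not Thin}

We use one group of voters for each coordinate of a tuple, and we use opponents to check the sums. The prices force all winning conditions to be almost tight, so that property~(iii) applies.

\begin{theorem}\label{thm:thick}
Let $\R$ be a scoring rule of polynomial precision.
\begin{enumerate}
\item If $\R$ is thick, then $\R$ \SB{} parameterized by $t$ is $\W$-hard, even for sortable prices in unary.
\item If $\R$ is not thin, then there is a polynomial-time reduction from \MC{} to this problem, with $t=O(k^2)$, that is correct on all graphs with $h$ vertices for infinitely many $h$.
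\end{enumerate}
\end{theorem}

So, for rules of polynomial precision and arbitrary unary prices, thinness is equivalent to fixed-parameter tractability, unless some fixed-parameter algorithm solves \MC{} for infinitely many graph sizes. This proviso is needed because a rule may behave arbitrarily on a very sparse set of values of $m$.

\begin{proof}
Fix $w$ and $\varepsilon>0$, and call $m$ \emph{good} if $\nu_w(m)\ge m^\varepsilon$. We show that the following holds for some constant $\beta>0$ and all large good $m$. Every instance $(H,k)$ with $h\le m^\beta$ vertices can be turned, in time polynomial in $m$, into an equivalent instance with $m$ candidates and $t=O(k^2)$.

This implies both statements. Goodness can be tested in polynomial time, so the reduction searches for a good $m$ with $h^{1/\beta}\le m\le(h+1)^{1/\beta}$. For suitable $w$ and $\varepsilon$, it finds one for all large $h$ in the first case and for infinitely many $h$ in the second.

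\paragraph{The numbers.}
Let $c$ be the constant in the definition of polynomial precision. Scale the scores so that $\alpha_1-\alpha_m=m^{c+2}$, which does not affect the winners. Now different gaps differ by at least $m^2$, and nonzero gaps are at least $m^2$. Let $s_0$ and $\gamma$ be given by Lemma~\ref{lem:rigid} for $c_0=2(c+2)/\varepsilon$.

\emph{Run $j$} moves $p$ from position $j+w+1$ to position $j$. Its \emph{first gap} is $\delta_{j+w}$, its \emph{last gap} is $\delta_j$, and its \emph{gain} is $\delta_j+\dots+\delta_{j+w}$. Since $m$ is good, there are $m^\varepsilon$ runs with different first gaps and different last gaps. Discard the at most two of them whose first or last gap is zero.

Split the remaining runs into $O(\log^2m)$ classes by the sizes of these two gaps. One class contains $N\ge m^{\varepsilon/2}$ runs such that, for some $M,M'\ge m^2$,
\begin{equation}\label{eq:close}
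\text{first gaps lie in }\bigl[M,(1+\tfrac1{4s_0})M\bigr],\quad
\text{last gaps lie in }\bigl[M',(1+\tfrac1{4s_0})M'\bigr].
\end{equation}
Represent each of these runs by the vector of its first gap, last gap, and gain, all rounded down. This gives a set $P$ as in Lemma~\ref{lem:rigid}, and we identify its elements with the runs. Put
\[
K=k(k-1),\qquad t_0=Ks_0(w+1),\qquad R=(2K+3)t_0+2s_0.
\]
For small $\beta$ we have $h,R\le N^\gamma\le m$. The lemma yields $s$, $T$, and the tuples $\tau(u,e)$.

Let $a_0$ be the minimum, over all tuples, of the sum of the unrounded first gaps of the entries. Define $b_0$ and $g_0$ in the same way for last gaps and gains. These three numbers are sums of gaps. They are at least $a(T)$, $b(T)$, and $g(T)$, respectively, and exceed these values by at most $s$.

\paragraph{The election.}
The candidates are $p$, a rival $d$, two candidates $A_{ij}$ and $A'_{ij}$ for each of the $K$ ordered pairs of different colors, and dummies that bring the total to $m$. For each color $i$, fix a cyclic order of the other colors, and let $j^+$ denote the successor of $j$ in it.

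An incidence $(u,e)$ has \emph{type} $(i,j)$ if $u$ has color $i$ and the other end of $e$ has color $j$. For each pair $(i,j)$ and each $r\in\{1,\dots,s\}$ there is a \emph{group} $(i,j,r)$ of voters. It has one voter for each run $x$ that is the $r$th entry of $\tau(u,e)$ for some incidence of type $(i,j)$. This voter ranks $p$ at the start of run $x$. The first candidate passed in the run is $A_{ij}$. The last one is
\[
A'_{ij^+}\ \text{ if } r=1,\qquad A'_{ji}\ \text{ if } r=2,\qquad A'_{ij}\ \text{ if } r\ge3.
\]
The candidates in between are dummies, and the rest of the vote is arbitrary. Shifting $p$ by $1,\dots,w+1$ positions costs
\[
(2K+1)g(x)+a(x)+b(x),
\]
and longer shifts cost $B+1$. We set
\[
B=K\bigl((2K+1)g(T)+a(T)+b(T)\bigr),\qquad t=Ks(w+1).
\]
By Lemma~\ref{lem:scores}, we add voters so that no dummy has a positive lead and
\[
\lead(d)=Kg_0,\qquad\lead(A_{ij})=Kg_0+a_0,\qquad\lead(A'_{ij})=Kg_0+b_0.
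\]
The added voters are frozen at price $B+2$. The prices of a group voter depend only on the position of $p$ and stay below $B+2$, so the prices are sortable. They are polynomial in $m$.

\medskip\noindent
``$\Rightarrow$'': Let $u_1,\dots,u_k$ be a multicolored clique. In each group $(i,j,r)$, bribe the voter for the $r$th entry of $\tau(u_i,\{u_i,u_j\})$, and shift $p$ through the whole run. By (i), this costs exactly $B$. It uses $t$ unit shifts and gives $\gain\ge Kg_0$. The runs that pass $A_{ij}$ are the entries of this tuple, and so are the runs that pass $A'_{ij}$. These candidates therefore lose at least $a_0$ and $b_0$ points, and $p$ wins.

\medskip\noindent
``$\Leftarrow$'': Consider a solution. It bribes at most $t$ voters, all of them in groups. We extend every nonzero shift to the whole run. This costs nothing and keeps $p$ a winner, and we will not use the bound on unit shifts again. The $2K+1$ inequalities
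\begin{align*}
\gain&\ge Kg_0,\\
\gain+\loss(A_{ij})&\ge Kg_0+a_0,\\
\gain+\loss(A'_{ij})&\ge Kg_0+b_0
\end{align*}
hold. Their right-hand sides add up to at least $B$. Each bribed voter contributes to the sum of the left-hand sides its price plus a rounding error of at most $2K+3$. So every inequality has slack at most $(2K+3)t$. Comparing with the first inequality, we get
\[
|\loss(A_{ij})-a_0|\le(2K+3)t,\qquad|\loss(A'_{ij})-b_0|\le(2K+3)t.
\]

By~\eqref{eq:close}, $a_0$ lies in $[sM,sM+M/4]$, and a sum of more or fewer than $s$ first gaps is at distance at least $3M/4>R$ from this interval. So $A_{ij}$ is passed exactly $s$ times. The rounded first gaps of these $s$ runs add up to a number within $R$ of $a(T)$. By (iii), the runs are the entries of a tuple $\tau(u_{ij},e_{ij})$. By (ii), exactly one voter is bribed in each group $(i,j,r)$, and the incidence $(u_{ij},e_{ij})$ has type $(i,j)$.

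In the same way, the runs that pass $A'_{ij}$ form a tuple. They include the tail of $(u_{ij},e_{ij})$, so this tuple is $\tau(u_{ij},e_{ij})$ again. Now the run bribed in group $(i,j,1)$ passes $A'_{ij^+}$, which gives $u_{ij}=u_{ij^+}$. Hence $u_{ij}$ is the same vertex $u_i$ for all $j$. The run bribed in group $(i,j,2)$ passes $A'_{ji}$, which gives $e_{ij}=e_{ji}$. This edge contains both $u_i$ and $u_j$, so $u_1,\dots,u_k$ is a multicolored clique.
\end{proof}

\subsection{Rules with Monotone Gaps}

A rule has \emph{monotone gaps} if each sequence $\delta_1,\dots,\delta_{m-1}$ is monotone, that is, if each scoring vector is convex or concave. Let $D(m)$ be the number of different gaps. The indices $j$ with $\delta_j\ne\delta_{j+1}$ show that $\nu_1(m)\ge D(m)-1$, and $\nu_w(m)\le D(m)$ always holds. So such a rule is thin exactly if $D(m)\le m^{o(1)}$, and thick exactly if $D(m)\ge m^{\Omega(1)}$.

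\begin{theorem}\label{thm:mono}
Let $\R$ be a scoring rule with monotone gaps.
\begin{enumerate}
\item For unit prices, $\R$ \SB{} parameterized by $t$ is in $\FPT$.
\item If $\R$ has polynomial precision, then both statements of Theorem~\ref{thm:thick} also hold for all-or-nothing prices and for linear prices $\pi_v(\ell)=c_v\ell$, and hence for convex prices.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For each bribed voter, guess the sequence of labels (leaders or $*$) that $p$ passes. Consider all voters who realize a given sequence. Since the gaps are monotone, their runs of gaps are totally ordered entry by entry. Keep the $t$ voters with the largest runs, or all of them if there are fewer.

If a solution uses some other voter for this sequence, then one of the kept voters is not bribed. Using that voter instead does not change the price and does not lower the gain or the loss of any leader. By Lemma~\ref{lem:leaders}, it thus suffices to try $t^{O(t)}$ shift actions.

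(2) We follow the proof of Theorem~\ref{thm:thick} with $w=1$, but choose the runs more carefully. Split the nonzero gaps into $O(t_0\log m)$ classes, each contained in an interval $[M,(1+\frac1{4t_0})M]$ with $M\ge m^2$. Each class occupies consecutive indices. Take a class with the most different values. We use the runs $j$ for which $\delta_j\ne\delta_{j+1}$ and all of $\delta_{j-t_0},\dots,\delta_{j+1}$ belong to this class. For small $\beta$ there are at least $m^{\varepsilon/2}$ such runs, and they satisfy~\eqref{eq:close}.

In each group vote, we fill the $t$ positions ahead of the run with dummies. The price of a shift by two positions is as before, and we extend it to an all-or-nothing or a linear price function. In the linear case we first double all prices and the budget. The added voters are frozen with prices from the same family.

A clique still yields a solution. For the converse, it suffices to show that every bribed voter is shifted by exactly two positions. Here $t=2Ks$, so $\gain\le tM+M/4$ and $Kg_0\ge tM$. Also $a_0,b_0\ge sM$. So each of the $2K$ candidates $A_{ij}$ and $A'_{ij}$ must lose at least $sM-M/4$ points, and must therefore be passed at least $s$ times.

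This accounts for all $t$ unit shifts. Half of them are first steps of a shift, passing some $A_{ij}$. The other half are second steps, passing some $A'_{ij}$. Hence every nonzero shift has length two.
\end{proof}

\section{Pairwise Rules}\label{sec:pairwise}

Under a pairwise rule, what $p$ gains from passing an opponent depends on how often it has passed that opponent already. If $\varphi$ is concave, then we can safely overestimate this number. Otherwise there is a reward for passing the same opponents in different votes, and this reward lets us encode a clique.

\subsection{Concave Functions}

\begin{theorem}\label{thm:concave}
Let $\R$ be a pairwise rule whose function $\varphi$ is concave on $(0,1)\cap\mathbb Q$. For arbitrary prices in unary, $\R$ \SB{} parameterized by $t$ is in $\FPT$.
\end{theorem}

\begin{proof}
The function $\varphi$ may jump at $1$, so we treat its last increment separately. Put $\psi(i)=\varphi(\min\{i,n-1\}/n)$ for integers $i\ge0$, and put $\eta=\varphi(1)-\psi(n)\ge0$. Since $\varphi$ is nondecreasing, it is concave on $[0,1)$ as well. So $\psi$ has nonincreasing increments. An opponent $c$ contributes $\psi(N_E(p,c))$ to the score of $p$, plus the \emph{bonus} $\eta$ if $N_E(p,c)=n$.

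A bonus can be earned only from opponents that are ahead of $p$ in at most $t$ votes. Call two voters \emph{adjacent} if some such opponent is among the $t$ candidates directly ahead of $p$ in both votes. This graph has degree at most $t^2$. A \emph{piece} is a shift action with at most $t$ unit shifts whose bribed voters form a connected set. There are $t^{O(t)}n$ pieces. Every solution splits into pieces along its connected components, and each bonus is earned within a single one of them.

Color the voters with $t$ colors. Give each leader a private color, and color the other opponents with $t$ further colors. By color-coding, we may assume that the colorings are injective on the voters bribed and the opponents passed by some solution, if one exists.

We build a shift action piece by piece. The \emph{state} consists of the set of voter colors used and, for each candidate color $\chi$, the number $n_\chi$ of unit shifts that have passed a candidate of color $\chi$. We keep $\sum_\chi n_\chi\le t$, so there are $2^{O(t)}$ states. A piece may be added if its voters have unused colors and the opponents it passes have different colors. For each opponent $c$ of color $\chi$ that it passes $j\ge1$ times, the piece is \emph{credited} with
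\[
\psi\bigl(N_E(p,c)+n_\chi+j\bigr)-\psi\bigl(N_E(p,c)+n_\chi\bigr),
\]
plus $\eta$ if $N_E(p,c)+j=n$. Here $E$ is the original election. For each state, we compute the Pareto set of pairs (price, total credit).

Earlier pieces have passed $c$ at most $n_\chi$ times. As $\psi$ has nonincreasing increments, the total credit never exceeds the true gain. For a solution on which the colorings are injective, the two are equal. Moreover, the state determines the loss of each leader. So we accept if some pair is within the budget and satisfies the conditions of Lemma~\ref{lem:leaders}, with the credit in place of the gain.
\end{proof}

\subsection{All Other Functions}

The next theorem contains the hardness result for Copeland from~\cite{BCFNN}. We borrow from that proof the idea of blocking unwanted shifts with padding candidates. For general $\varphi$ there are two new obstacles. Passing a padding candidate may itself be profitable. Also, concavity may fail only at vote shares far from $\frac12$, where head-to-head results cannot be prescribed freely.

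\begin{theorem}\label{thm:nonconcave}
Let $\R$ be a pairwise rule whose function $\varphi$ is not concave on $(0,1)\cap\mathbb Q$. Then $\R$ \SB{} parameterized by $t$ is $\W$-hard for unit prices and for all-or-nothing prices, and hence for all five price families.
\end{theorem}

\begin{proof}
We may assume $\varphi(0)=0$. Fix rationals $0<x<y<z<1$ such that $\varphi(y)$ lies strictly below the chord from $x$ to $z$. Fix a common denominator $Q$ with $2/Q\le x$ and $z\le1-2/Q$. Then $\varphi(1/Q)\le\varphi(y)<\varphi(z)\le\varphi(1)$.

We reduce from an instance $(H,k)$ of \MC. We set $B=t$ and use either unit prices or the all-or-nothing price $1$. In both cases, only the bound $t$ on unit shifts matters.

\paragraph{Connectors.}
Number the $K=\binom k2$ pairs of colors by $1,\dots,K$. For each color $i$, arrange the $k-1$ pairs that contain $i$ in a cycle. For every two consecutive pairs and every vertex $u$ of color $i$, create a \emph{connector} candidate. It \emph{belongs} to the edges at $u$ whose color pair is one of these two. So four connectors belong to each edge.

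Suppose that one edge is chosen for each color pair. Then every connector belongs to at most two chosen edges. The chosen edges form a clique exactly if no connector belongs to just one of them.

\paragraph{The numbers.}
For $j=1,\dots,K$, put
\[
w_j=K2^K+2^{j-1},\qquad U=30K,\qquad \ell_j=2Uw_j+4,\qquad t=\sum_j\ell_j.
\]
The only multiset of numbers $w_j$ with sum $w_1+\dots+w_K$ is $\{w_1,\dots,w_K\}$. Indeed, the summand $K2^K$ forces such a multiset to have $K$ members, and $K$ powers of two add up to $2^K-1$ only if they are different.

Let $n$ be the least multiple of $2Q$ with $n/Q\ge t+2|E(H)|+2$, and let
\[
\Delta(i)=\varphi\bigl((i+1)/n\bigr)-\varphi(i/n).
\]
By the choice of $x,y,z$, there is an $i_0$ with $xn\le i_0\le zn-2$ and $\Delta(i_0)<\Delta(i_0+1)$. Let $i_-$ and $i_+$ minimize and maximize $\Delta$ on $\{xn,\dots,zn+t\}$. Write $\Delta(i_\pm)=\mu\pm\sigma$, so that $\mu\ge\sigma>0$. The indices $i_0$, $i_-$, and $i_+$ lie between $2n/Q$ and $n-n/Q$.

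\paragraph{Windows.}
There are $n$ votes. The \emph{window} of a vote consists of the $t$ candidates directly ahead of $p$. Windows contain connectors, \emph{low pads}, and \emph{high pads}, and each pad lies in only one window.

There is one vote for each edge of $H$. If the edge has color pair $j$, then its window, read upwards from $p$, contains $Uw_j$ low pads, the four connectors of the edge, $Uw_j$ high pads, and then low pads. The windows of all other votes contain only low pads.

Let $\Gamma$ be the set of connectors and pads, and let $d$ be a rival candidate. We will ensure that $N_E(p,c)$ equals $i_0$ for connectors, $i_-$ for low pads, and $i_+$ for high pads. We will also ensure that $N_E(d,c)=N_E(p,c)+e_c$ for $c\in\Gamma$. Here $e_c=2$ for some $2K$ connectors, $e_c=1$ for some $U\sum_jw_j$ low pads and equally many high pads, and $e_c=0$ otherwise.

\paragraph{Completing the votes.}
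Add blocks $D_0,\dots,D_{Q-1}$ of $L$ dummies each, where $L$ is the least integer with
\[
L\bigl(\varphi(1)-\varphi(1/Q)\bigr)>(|\Gamma|+2)\varphi(1).
\]
Each of the $Q$ cyclic rotations of $D_0\succ\dots\succ D_{Q-1}$ is used in $n/Q$ votes. Directly ahead of whichever of $D_0$ and $D_1$ comes first, we insert a \emph{core}. Thus $2n/Q$ votes start with their core. Half of all cores have the first of the following forms, and half have the second:
\[
X\succ d\succ Y\succ\text{window}\succ p,\qquad
X\succ\text{window}\succ p\succ Y\succ d.
\]
Each member of $\Gamma$ outside the window is put into $X$, into $Y$, or at the very end of the vote.

We place each $c\in\Gamma$ separately. It lies in at most $|E(H)|$ windows. Putting it into $Y$ changes $N_E(d,c)-N_E(p,c)$ by $+1$ or $-1$, depending on the form. So at most $|E(H)|+2$ further votes suffice to make this difference $e_c$. At most $n/Q$ votes have been used so far.

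Next, we put $c$ at the end of as many further votes as are needed to reach the prescribed value of $N_E(p,c)$. This number lies between $n/Q$ and $n-n/Q$. So enough votes are available, and we can include $n/Q$ votes that start with their core. In all remaining votes, $c$ goes into $X$.

\paragraph{Scores.}
The vote shares of $p$ against the blocks $D_0,\dots,D_{Q-1}$ are
\[
1,\ 1,\ \tfrac{Q-1}Q,\ \dots,\ \tfrac2Q,
\]
and the same holds for $d$. For a member of $\Gamma$, each of these shares is smaller by at least $1/Q$. A dummy has the shares $\frac1Q,\dots,\frac{Q-1}Q$ against the other blocks. So every candidate other than $p$ and $d$ has score at most
\[
L\Bigl(\varphi(1)+\sum_{i=1}^{Q-1}\varphi(i/Q)\Bigr)+(|\Gamma|+2)\varphi(1).
\]
By the choice of $L$, this is less than the score of $p$. Furthermore, $N_E(p,d)=n/2$, and $p$ cannot pass $d$ with $t$ unit shifts. Hence a shift action with at most $t$ unit shifts is successful exactly if
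\begin{equation}\label{eq:target}
\gain\ \ge\ \lead(d)=\mu(t-4K)+2K\bigl(\Delta(i_0)+\Delta(i_0+1)\bigr).
\end{equation}
The parameter $t$ depends only on $k$, and the construction takes time polynomial in $t$ and the size of $H$.

\medskip\noindent
``$\Rightarrow$'': Given a clique, shift $p$ by $\ell_j$ positions in the vote of its edge with color pair $j$, for each $j$. This passes equally many low and high pads, $t-4K$ in total. It also passes $2K$ connectors twice each. So~\eqref{eq:target} holds with equality.

\medskip\noindent
``$\Leftarrow$'': Consider a solution with $t'\le t$ unit shifts. The \emph{excess} of a unit shift is its gain minus $\mu$. It is $-\sigma$ for a low pad and $\sigma$ for a high pad, and it lies in $[-\sigma,\sigma]$ for a connector.

Call a vote \emph{long} if $p$ passes a connector in it. A long vote takes more than $UK2^K$ unit shifts, and $t\le3K\cdot UK2^K$. So there are at most $3K$ long votes. If $p$ is shifted by $\ell$ positions in a vote, then its \emph{deviation} is $|\ell-\ell_j|$ for a long vote with color pair $j$, and $\ell$ for any other vote.

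Consider a vote with deviation $q$. If it is not long, then its total excess is $-\sigma q$. If it is long, then its pads have total excess at most $-\sigma(q-3)$ and its connectors at most $4\sigma$. Let $q^*$ be the sum of all deviations. The right-hand side of~\eqref{eq:target} is at least $\mu t-4K\sigma$, so
\[
\mu t-4K\sigma\ \le\ \gain\ \le\ \mu t'+\sigma(21K-q^*).
\]
Since $\mu\ge\sigma>0$, we get $(t-t')+q^*\le25K$.

So the numbers $\ell_j$ of the long votes add up to within $25K$ of $t$. Their numbers $w_j$ thus add up to within $33K/(2U)<1$ of $w_1+\dots+w_K$. It follows that there is exactly one long vote for each color pair. Its deviation is less than $U$, so $p$ passes all four of its connectors.

No vote has positive total excess on its pads, so the pads yield at most $\mu(t-4K)$. By~\eqref{eq:target}, the $4K$ unit shifts past connectors yield at least $2K(\Delta(i_0)+\Delta(i_0+1))$. Each connector is passed at most twice, and $\Delta(i_0)<\Delta(i_0+1)$. So no connector is passed exactly once, and the edges of the long votes form a clique.
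\end{proof}

\section{Kernels}\label{sec:kernel}

A partial kernel bounds the size of the election, but not that of the prices. Besides asking for a polynomial bound, Bredereck et al.~\cite{BCFNN} raised the question of lower bounds on only one part of a kernel. We obtain such a bound for the number of voters, using two known results.

\begin{itemize}
\item Frank and Tardos~\cite{FT}: a rational linear inequality in $q$ binary variables can be replaced, in polynomial time, by an equivalent one with $q^{O(1)}$ bits. We follow Etscheid et al.~\cite{EKMR} in using this for kernels.
\item Dell and Marx~\cite{DM}: let $r\ge3$ and $\varepsilon>0$. Consider the problem of deciding whether a $u$-element universe can be partitioned by sets from a given family of $r$-element sets. It cannot be compressed to $O(u^{r-\varepsilon})$ bits in polynomial time, unless $\collapse$.
\end{itemize}

\begin{theorem}\label{thm:kernel}
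Consider $\R$ \SB{} with arbitrary prices, parameterized by $t$.
\begin{enumerate}
\item If $\R$ is a scoring rule with a bounded number of different scores, then there is a polynomial compression.
\item Let $\R$ be Maximin, or a scoring rule whose number of different scores tends to infinity with $m$, such as Borda. Unless $\collapse$, there is no polynomial compression. Under the same assumption, no polynomial-time algorithm produces an equivalent instance in which the parameter and the number of voters are $t^{O(1)}$.
\end{enumerate}
\end{theorem}

The two cases cover all pure scoring rules, where each scoring vector arises from the previous one by inserting a value.

\begin{proof}
We first show that an instance can be compressed to $(qt)^{O(1)}$ bits if only $q$ given voters need to be considered for bribery. Use one binary variable for each of these voters and each shift length up to $t$. For a scoring rule, the budget constraint and the conditions of Lemma~\ref{lem:leaders} are at most $t+2$ linear inequalities. We shorten them by the result of Frank and Tardos. The remaining constraints have small coefficients.

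For Maximin, we shorten the budget constraint in the same way. At most $qt$ opponents can be passed. For each such $c$ we record which shifts pass it, the number $N_E(p,c)$, and its worst result against the other opponents. For the remaining opponents, we record only the least value of $N_E(p,c)$ and the highest score. All these numbers are at most $n$, and we use this case only with $q=n$.

(1) Let there be at most $\kappa$ nonzero gaps. A shift is useless unless it involves one of them. The effect of a useful shift on $p$ and the leaders is determined by the position of $p$, the length, and the labels (leaders or $*$) at the nonzero gaps. So there are at most $\kappa t^2(t+1)^\kappa$ kinds of useful shifts. By the exchange argument from Theorem~\ref{thm:mono}, it suffices to keep the $t$ cheapest voters of each kind. Thus $q=t^{O(1)}$.

(2) By the first two paragraphs, it suffices to exclude a polynomial compression. Suppose that there is one with $O(t^c)$ bits, and fix $r>2c$ with $r\ge3$. Consider an instance of the partition problem above, with a nonempty family $\mathcal F$ and a large universe $\mathcal U$ whose size $u$ is divisible by $r$. The candidates are $p$, one further candidate $d$, and the elements of $\mathcal U$. We set $B=u/r$ and $t=Bm\le u^2$.

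For each set $S\in\mathcal F$ there is a voter who ranks the elements of $S$ ahead of $p$. This voter charges $1$ for shifts up to and including the one that passes the last element of $S$, and $B+1$ for longer shifts. All other voters are frozen.

For a scoring rule, the voter for $S$ ranks $p$ last and puts $S$ in the $r$ lowest positions $j$ with $\delta_j>0$. These positions exist since $u$ is large. Let $g$ be the sum and $\delta$ the minimum of their gaps. By Lemma~\ref{lem:scores}, we give each element the lead $Bg+\delta$, and we give $d$ no positive lead. The gain is at most $Bg$, so every element must lose points and must therefore lie in a bribed set. Conversely, $B$ sets that cover $\mathcal U$ make $p$ a winner.

For Maximin, the voter for $S$ has the ranking $\mathcal U\setminus S\succ S\succ p\succ d$. We add $|\mathcal F|-1$ votes $d\succ p\succ\mathcal U$ and one vote $d\succ\mathcal U\succ p$. Then $d$ has score $|\mathcal F|$, and no candidate has more, before or after the bribery. Since $N_E(p,d)=|\mathcal F|$ and $N_E(p,e)=|\mathcal F|-1$ for each element $e$, candidate $p$ wins exactly if it passes every element.

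In both cases, a solution exists exactly if $u/r$ sets cover $\mathcal U$, that is, partition it. We have compressed the partition problem to $O(u^{2c})$ bits, which implies $\collapse$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For unary prices, we have identified the properties that make \SB{} with few shifts tractable in two large classes of rules. For pairwise rules, the property is concavity. For scoring rules of polynomial precision with arbitrary price functions, it is thinness, with the proviso on input sizes stated after Theorem~\ref{thm:thick}. Borda belongs to both classes and has both properties.

Our classification is incomplete in two respects. First, for rules that are not thin and whose gaps are not monotone, we have not determined the complexity under unit, convex, or all-or-nothing prices. Theorem~\ref{thm:mono} shows that the border for unit prices is a different one. Second, Lemma~\ref{lem:rigid} needs polynomially many numbers in a range of polynomial size. It says nothing about rules of exponential precision, whose gaps may satisfy no short additive relations at all.

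Lemma~\ref{lem:rigid} does not refer to elections. It may help to classify other problems in which a fixed rule supplies the numbers, such as \textsc{Swap Bribery} parameterized by the number of swaps.

\end{document}
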